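# Identifying Mixture Structure on Multi-Source Data: Nonparametric Experts and the Rank of the Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source forecasts are often built by giving each source an expert and combining the experts with an input-dependent gate. We ask when the data determine these components if neither has a parametric form. Suppose that the joint law of the $S$ sources is equivalent to the product of its marginals, that the gate is positive, and that no expert lies in a $2S$-dimensional space of measures with positive probability. We describe all mixtures with the same forecast. They are indexed by $r$ signed measures, where $r\le S-1$ is a rank attached to the gate, so rank zero gives uniqueness. The source-wise softmax gate of Guo (2023) has the largest possible rank. With two sources, every other positive gate has rank zero.

We then treat smooth mixtures whose nondegenerate experts read distinct, unknown representations of a common width below the input dimension. The forecast determines the minimal number of experts and, locally up to reparametrization, their representations. For a generic gate it also determines the weights and the expert distributions.

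Finally, under design and weak dependence conditions, we estimate nondegenerate Hölder features of source-wise experts at the single-source nonparametric rate. The gate must have rank zero and be bounded below, but need only be measurable.

## 1 Introduction

Forecasters often receive time series from several sources, such as monitoring sites or exchanges. Guo [1] assigns one predictive distribution to each source and mixes them with adaptive weights. The components are then interpreted: the weights indicate which source is relevant, and the predictive variance is split into noise within sources and disagreement between sources.

The source responsible for an observation is never recorded, so the data reveal only the combined forecast. This paper studies how much of the mixture structure that forecast determines.

**Challenges.** At a fixed input, a distribution can be split into components in infinitely many ways. Normal components remove this freedom, but the resulting weights may then reflect the normality assumption rather than the sources. Comparing different inputs is not an obvious remedy, since both the weights and the shapes of the components change with the input. Estimation has a further obstacle: the gate is a function of all sources and need not be smooth.

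**Contributions.** The results are the following.

(1) For sufficiently varied experts and sources with product-like support, we describe all mixtures that have a given forecast, under any positive measurable gate (Theorem 4.2). The required amount of variation is sharp (Proposition 4.3).

(2) The ambiguity is governed by the rank of the gate, which the gate of [1] maximizes. With three or more continuous sources, generic linear cross-source terms in the true logits reduce the rank to zero (Theorem 4.4).

(3) For smooth, regular mixtures of a given width, we drop the assumption that the input of each expert is known. The minimal number of experts is identified, as are the representations in a local sense. For a generic gate, so are the weights and the experts (Theorem 4.5).

(4) For a rank-zero gate that is bounded below, we estimate sufficiently varied $\beta$-Hölder expert features at the rate $n^{-\beta/(2\beta+d)}$, where $d$ is the dimension of one source (Theorem 4.6). This requires a design density bounded above and below and weakly dependent data. It requires neither smoothness of the gate nor separation of the experts.

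## 2 Related work

**Parametric Components.** Normal mixtures are identifiable [2], as are many parametric mixtures of experts [3]. Convergence rates for softmax-gated Gaussian experts appear in [4]. Semiparametric results retain either a parametric component family [5] or linear experts with a logit gate [6].

**Nonparametric Mixtures.** One approach uses several conditionally independent outcomes [7, 8]. We have a single outcome, which may be scalar. The closest work uses covariates instead. Henry, Kitamura and Salanié [9] assume a variable that moves the weights and leaves all $J$ components fixed, and obtain an identified set inside a $J(J-1)$-dimensional space. Compiani and Kitamura [10] obtain point identification from testable exclusion restrictions. Kitamura and Laage [11] allow unrestricted weights, but require a covariate that translates each component without changing its shape.

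Our results also rest on excluded covariates. Here no variable is excluded from the weights, and an expert may change shape freely with its input. To our knowledge, the identified set has not been described in this setting.

**Techniques.** Our relations and rank are weighted analogues of abelian relations and rank in web geometry, and Lemma B.2 adapts Abel's elimination method [12]. The genericity proof is the usual jet count from transversality theory. The estimator projects out nuisance weights as in functional differencing [13], and uses a penalized min-max criterion as in [14]. The compactness argument for cross-source operators is familiar from additive models [15].

## 3 Problem and Model

### 3.1 Problem Statement

Let $Y$ be the target and let $X=(X_1,\dots,X_S)$, $S\ge2$, collect the look-back windows of the sources. All spaces are standard Borel, and the time index is omitted until Section 4.4. The forecast is

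$$p(\cdot\mid x)=\sum_{s=1}^S w_s(x)\,p_s(\cdot\mid x_s).\tag{1}$$

A second mixture $(w',q)$ of this form is *equivalent* to $(w,p)$ if it has the same forecast almost everywhere (a.e.). We require only that $w'$ be a measurable probability vector and that the $q_s$ be probability kernels. The mixture is *identified* if every equivalent mixture equals it a.e.

### 3.2 Model Structure

The following assumptions concern the true mixture. They are in force except in Section 4.3, which has its own.

*Sources.* The law of $X$ has the same null sets as the product of its marginals. This allows dependence. For example, any positive density on a product of open sets qualifies.

*Prediction Module.* Call a map $P$ from the values of source $s$ into a vector space **$k$-diffuse** if, for every subspace $W$ of dimension at most $k$, almost surely $P(X_s)\notin W$. Each expert $p_s$ is assumed $2S$-diffuse in the space of finite signed measures. This holds for normal and log-normal experts whose parameters have a non-atomic law. It also holds for analytic experts whose values span more than $2S$ dimensions (Appendix A).

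*Weight Module.* The gate $w(x)$ is any measurable, strictly positive probability vector. A **relation** of the gate is a tuple of measurable real functions $\omega=(\omega_1,\dots,\omega_S)$ such that

$$\sum_{s=1}^S w_s(x)\,\omega_s(x_s)=0\quad\text{a.e.}\tag{2}$$

Relations, taken up to null sets, form a vector space. Its dimension is the **rank** of the gate.

## 4 Identification and Learning

All proofs are in Appendix B.

### 4.1 The Identified Set

**Lemma 4.1.** *Every positive gate has rank at most $S-1$.*

**Theorem 4.2.** *Under the assumptions of Section 3.2, let $\omega^{1},\dots,\omega^{r}$ be a basis of the relations of $w$. A mixture $(w',q)$ is equivalent to $(w,p)$ if and only if there are finite signed measures $\nu_1,\dots,\nu_r$ such that, for every $s$ and a.e. $x$,*

$$w'_s(x)\,q_s(\cdot\mid x_s)=w_s(x)\Big[p_s(\cdot\mid x_s)+\sum_{i=1}^r\omega^{i}_s(x_s)\,\nu_i\Big].\tag{3}$$

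*Every choice of the $\nu_i$ that makes all brackets nonnegative defines an equivalent mixture. In particular:*

*(a) If $r=0$, the mixture is identified.*

*(b) Suppose the weights are bounded away from zero and all expert distributions are bounded below by one nonzero measure. Then the mixture is identified if and only if $r=0$.*

When second moments exist, the uncertainty score of [1] is the predictive variance. With expert means $\mu_s$, expert variances $\sigma_s^2$ and $\hat y=\sum_sw_s\mu_s$, it splits as

$$\operatorname{Var}(Y\mid x)=\underbrace{\sum_s w_s\sigma_s^2}_{\text{aleatoric}}+\underbrace{\sum_s w_s(\mu_s-\hat y)^2}_{\text{mixture}}.\tag{4}$$

The forecast always determines the total. At rank zero it determines both parts.

**Proposition 4.3.** *For every $S\ge2$, the description (3) fails if "$2S$-diffuse" is replaced by "$(2S-1)$-diffuse".*

### 4.2 Issues with the Source-Wise Softmax Gate

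In [1], each logit is computed from its own source:

$$w_s(x)=\frac{e^{f_s(x_s)}}{\sum_k e^{f_k(x_k)}}.\tag{5}$$

**Theorem 4.4.** *Let the sources be as in Section 3.2.*

*(a) The gate (5) has rank $S-1$. Its relations are $\omega_s=c_se^{-f_s}$, with constants satisfying $\sum_sc_s=0$.*

*(b) For $S=2$, every positive gate that is not a.e. of the form (5) has rank zero.*

*(c) Suppose the sources are Euclidean and have densities, and*

$$w_s(x)\propto\exp\Big(f_s(x_s)+\sum_{k\ne s}\langle\theta_{sk},x_k\rangle\Big).$$

*The rank is zero if and only if, for every pair $s\neq s'$, some $k\notin\{s,s'\}$ satisfies $\theta_{sk}\ne\theta_{s'k}$.*

Under (5), equivalent mixtures arise by adding fixed signed measures with sum zero to the unnormalized experts $e^{f_s}p_s$. These mixtures generate the same data, so neither direct nor phased training can tell which of them is true. By (b) and (c), an arbitrarily small interaction in the data-generating gate can remove the ambiguity. Enlarging only the fitted gate does not.

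### 4.3 Unknown Representations

We now let each expert read an unknown representation of the whole input. Let $\Omega\subset\mathbb R^D$ be open and let $d<D$.

Fix a family $\mathcal T$ of bounded measurable test functions that separates finite signed measures. A kernel $p(\cdot\mid u)$ is *smooth* if $u\mapsto\int\psi\,dp(\cdot\mid u)$ is $C^\infty$ for every $\psi\in\mathcal T$. We regard such a kernel as a map into $\mathbb R^{\mathcal T}$ and differentiate coordinatewise. A *smooth mixture of width $d$* is

$$p(\cdot\mid x)=\sum_{j=1}^J w_j(x)\,p_j(\cdot\mid h_j(x)),\qquad x\in\Omega,\tag{6}$$

with smooth positive weights, smooth maps $h_j:\Omega\to\mathbb R^d$, and smooth kernels defined on open sets containing $h_j(\Omega)$. It is **regular** if the following hold.

- **(R1)** On a dense open set, the differentials $dh_j$ have rank $d$ and pairwise distinct kernels.
- **(R2)** Each expert is of one of two types. A *type I* expert satisfies no equation $\sum_\alpha c_\alpha(u)\,\partial^\alpha p_j(\cdot\mid u)=0$ on any open set, where the sum is finite and the smooth scalar coefficients are not all identically zero. A *type II* expert is the normal or log-normal family, with $d=2$ and $u=(\mu,\sigma^2)$.

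For $d=1$, an expert is of type I as soon as its values span an infinite-dimensional space on every interval (Appendix A).

A *local relation* is an identity $\sum_jw_j\cdot(\omega_j\circ h_j)=0$ on an open set, with smooth $\omega_j$. It is *trivial* if every $\omega_j\circ h_j$ vanishes there.

**Theorem 4.5.** *Let (6) be regular. Let $(w',q,h')$ be any smooth mixture of width $d$, not necessarily regular, with $J'$ experts and the same forecast.*

*(a) We have $J'\ge J$.*

*(b) If $J'=J$, then near every point of a dense open set, after relabeling, each $h'_j$ is $h_j$ followed by a diffeomorphism.*

*(c) If moreover all local relations of $w$ are trivial, then at every $x\in\Omega$ the two mixtures have the same weights and expert distributions, up to a permutation.*

*(d) Fix smooth logits $f_j$ on $\Omega$ and an integer $\ell$ with $\binom{D+\ell}{D}>D+J\binom{d+\ell}{d}$. For Lebesgue-almost every tuple of polynomials $\pi_j$ of degree at most $\ell$, all local relations of the gate $w_j\propto e^{f_j+\pi_j}$ are trivial.*

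The representations may be nonlinear and may share input coordinates. The number of experts may exceed the input dimension.

### 4.4 Learning at the Single-Source Rate

Return to (1), with $X_s\in[0,1]^d$. Let $\phi$ be a measurable map from the target into the probability simplex of $\mathbb R^K$, for example the indicator vector of a histogram. We estimate the expert features

$$P_s(u)=\int\phi(y)\,p_s(dy\mid u).$$

Let $\mathcal Q$ consist of the tuples $Q=(Q_1,\dots,Q_S)$ of simplex-valued functions in a fixed $\beta$-Hölder ball, closed in the supremum norm. Write $\|Q\|^2=\sum_s\int|Q_s(u)|^2du$, and let $\mathbb E_n$ denote the sample average. We assume:

- **(L1)** The density $f_X$ of $X$ lies between two positive constants.
- **(L2)** $P\in\mathcal Q$, and every $P_s$ is $2S$-diffuse in $\mathbb R^K$.
- **(L3)** The gate is measurable, has rank zero, and satisfies $w_s\ge\underline w>0$.
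- **(L4)** Each observation $(X_t,Y_t)$, $t\le n$, has the law of $(X,Y)$. For some constant $\kappa$, all bounded $F$ and all $z>0$,

$$\mathbb P\Big(|\mathbb E_nF-\mathbb EF|>\kappa\big(\sqrt{z\operatorname{Var}F/n}+z\|F\|_\infty/n\big)\Big)\le2e^{-z}.$$

Condition (L4) covers independent data and stationary uniformly ergodic Markov chains (Appendix A).

Whatever the gate, $\mathbb E[\phi(Y)\mid x]$ lies in the convex hull of the $P_s(x_s)$. The estimator searches for experts that have this property.

Put $\varepsilon_n=n^{-\beta/(2\beta+d)}$, and let $\mathcal Q_n\subset\mathcal Q$ be a smallest $\varepsilon_n$-net in the supremum norm. Let $G_Q(x)$ be the orthogonal projector onto $\{Q_1(x_1),\dots,Q_S(x_S)\}^\perp$, multiplied by the Gram determinant of these vectors.

Fix two sequences that are dense in the supremum norm: $(g^j)$ among continuous maps from $[0,1]^{Sd}$ into the unit ball of $\mathbb R^K$, and $(v^j)$ among continuous gates. Define

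$$\mathcal G_n=\{g^1,\dots,g^n\}\cup\Big\{\tfrac1l\,G_Q\sum_s v^j_sQ'_s:\ 1\le j,l\le n,\ \ Q,Q'\in\mathcal Q_n\Big\},$$

$$\widehat Q\in\arg\min_{Q\in\mathcal Q_n}\ \max_{g\in\mathcal G_n}\ \mathbb E_n\Big[\langle g(X),\phi(Y)\rangle-\max_s\langle g(X),Q_s(X_s)\rangle-2|g(X)|^2\Big].\tag{7}$$

**Theorem 4.6.** *Under (L1)–(L4), there is a constant $C$, depending on the model but not on $n$, such that*

$$\mathbb E\|\widehat Q-P\|^2\le C\,n^{-2\beta/(2\beta+d)}.$$

*For fixed $f_X$ and $\kappa$, the bound holds uniformly over true models with features $\widetilde P\in\mathcal Q$ and gate $\widetilde w\ge\underline w/2$ for which $\|\widetilde P-P\|_\infty+\|\widetilde w-w\|_{L^2}$ is sufficiently small.*

This is the classical minimax rate for one $\beta$-Hölder regression function of $d$ variables [16]. The total dimension $Sd$ does not enter the exponent. The reason is that the test functions need to approximate the gate only to a fixed accuracy, independent of $n$.

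## 5 Examples

**Ambiguous Relevance.** Take two independent sources, uniform on $[-a,a]$ with $0<a<1$. Let $p_s=\mathcal N(x_s,1)$ and $w=(\tfrac12,\tfrac12)$. The relations are the multiples of $(1,-1)$.

Let $\nu$ have density $(2\pi)^{-1/2}e^{-(|y|+a)^2/2}$. It lies below every expert and has mass at least $1-a$. Taking $\nu_1=\tau\nu$ with $|\tau|\le1$ in (3) gives the first source any weight in $[a/2,\,1-a/2]$, with no change in the forecast.

**Ambiguous Uncertainty.** Taking $\nu_1=\operatorname{sign}(y)\,\nu$ keeps the weights and shifts the expert means by $\pm\int|y|\,d\nu$. As $a\to0$, the mixture part of (4) tends to $2/\pi$, while in the original model it is at most $a^2$. The total variance tends to $1$ in both models.

**Effect of an Interaction.** Keep the experts, and let the true gate satisfy $\log(w_1/w_2)=\gamma x_1x_2$ with $\gamma\neq0$. By Theorems 4.4(b) and 4.2, the weights, the experts and both parts of (4) are now identified without assuming normality.

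## 6 Conclusion

For diffuse experts and product-like source support, every ambiguity in a multi-source mixture comes from a relation of its gate. Under the source-wise softmax, weights and uncertainty components can depend heavily on the assumed component family. Under a rank-zero gate, they are determined by the data distribution.

There are limitations. Diffuseness excludes discrete sources. The estimator needs a known source structure and smoothness class, and it is not computationally efficient. It does not estimate the gate, and the constant in its risk bound is not explicit.

## Appendix A: Model Specification

**Diffuse Experts.** Distinct normal laws are linearly independent [2], and hence so are distinct log-normal laws. A $k$-dimensional space contains at most $k$ of them. These experts are therefore $k$-diffuse for every $k$ when their parameters have a non-atomic law.

Next, let the source have a density on a connected open set. Suppose $u\mapsto p_s(B\mid u)$ is real-analytic for every event $B$, and the values of $p_s$ span more than $k$ dimensions. Given $W$ of dimension at most $k$, some finite linear combination of evaluations on events vanishes on $W$ but not on all values of $p_s$. Its composition with $p_s$ is a nonzero analytic function, whose zero set is null. Thus $p_s$ is $k$-diffuse. The same argument applies to $P_s$.

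**Type I Experts.** Let $d=1$. A nontrivial linear differential equation has a nonvanishing leading coefficient on some interval. There its solution space is finite-dimensional, so an expert satisfying it stays in a finite-dimensional space. This proves the criterion in Section 4.3.

In any dimension, every location family is of type I with trigonometric test functions. Indeed, an equation would give $\sum_\alpha c_\alpha(u)(i\xi)^\alpha\chi(\xi)=0$ for all $\xi$, where $\chi$ is the characteristic function of the noise. Since $\chi\ne0$ near the origin, all coefficients vanish.

**Dependent Data.** Paulin [17] proves that a stationary Markov chain with pseudo spectral gap $\gamma>0$ satisfies

$$\mathbb P\big(n|\mathbb E_nF-\mathbb EF|\ge a\big)\le2\exp\Big(-\frac{a^2\gamma}{8(n+1/\gamma)\operatorname{Var}F+20aM}\Big)$$

whenever $|F-\mathbb EF|\le M$. He also shows that uniformly ergodic chains have $\gamma>0$. This gives (L4).

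## Appendix B: Proofs

Outside the proof of Theorem 4.5, null sets are those of the product of the marginals, so Fubini's theorem applies.

### Proof of Lemma 4.1

Take $r$ linearly independent relations. Choose a point $x$ such that all of them hold at $x$ and, for every $s$, at $(u,x_{-s})$ for a.e. $u$. The map $\omega\mapsto(\omega_s(x_s))_s$ sends their span into the hyperplane $w(x)^\perp$.

If $\omega$ is in its kernel, then (2) at $(u,x_{-s})$ reads $w_s(u,x_{-s})\,\omega_s(u)=0$. Hence $\omega=0$ a.e. The map is injective, so $r\le S-1$. ∎

### Proof of Theorem 4.2

**Lemma B.1.** *Let $P_s,Q_s$ map the values of source $s$ into a common vector space, with each $P_s$ being $2S$-diffuse. Let $a_s,b_s$ be measurable real functions with $(a_s,b_s)\ne(0,0)$ a.e. Suppose*

$$\sum_s\big(a_s(x)P_s(x_s)-b_s(x)Q_s(x_s)\big)=0\quad\text{a.e.}$$

*Then the projective ratio $[a_s:b_s]$ equals a measurable function of $x_s$ a.e.*

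*Proof.* Fix $k\ne s$. Draw $x$ from the product measure, and obtain $\tilde x$ by resampling coordinate $k$. Condition on $(x_{-s},\tilde x_k)$, and let

$$W=\operatorname{span}\big(\{P_l(x_l),Q_l(x_l):l\ne s\}\cup\{P_k(\tilde x_k),Q_k(\tilde x_k)\}\big).$$

This space does not depend on $x_s$, and its dimension is at most $2S$. Almost surely it contains both

$$a_s(x)P_s(x_s)-b_s(x)Q_s(x_s)\quad\text{and}\quad a_s(\tilde x)P_s(x_s)-b_s(\tilde x)Q_s(x_s).$$

If the two ratios differ, eliminating $Q_s(x_s)$ gives $P_s(x_s)\in W$. This has conditional probability zero.

The ratio is therefore almost surely unchanged when any one coordinate other than $s$ is resampled. Resampling these coordinates in turn shows that it is unchanged when $x_{-s}$ is replaced by an independent copy. Fixing a typical value of that copy proves the lemma. ∎

Let $(w',q)$ be equivalent to $(w,p)$. Lemma B.1, with $a_s=w_s>0$ and $b_s=w'_s$, gives $w'_s(x)=\lambda_s(x_s)w_s(x)$. Put $\eta_s=\lambda_sq_s-p_s$. Then $\sum_sw_s\eta_s=0$, so $(\eta_s(B\mid\cdot))_s$ is a relation for each event $B$. Thus

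$$\eta_s(B\mid u)=\sum_{i=1}^r c_i(B)\,\omega^i_s(u)\tag{8}$$

for all $B$ in a countable generating algebra, outside one null set for each source.

Outside these null sets, the vectors $(\omega_s^i(u))_{i\le r}$ span $\mathbb R^r$, because the $\omega^i$ are independent. Choose $r$ pairs $(s,u)$ that give a basis and solve (8) at those pairs. This expresses each $c_i$ as a fixed linear combination of $r$ finite signed measures, which we call $\nu_i$. Equality on the algebra extends to all events, and (3) follows.

Conversely, suppose the brackets in (3) are nonnegative, with masses $\lambda_s(x_s)$. Set $w_s'=\lambda_sw_s$. Let $q_s$ be the normalized bracket, or $p_s$ where $\lambda_s=0$. Summing (3) over $s$ and using (2) recovers the forecast, and in particular $\sum_sw'_s=1$.

Part (a) follows by taking total masses in (3). For (b), let $\omega\ne0$ be a relation. Solving (2) for $\omega_s$ at a typical fixed $x_{-s}$ shows that it is essentially bounded. If $\nu$ is the common lower bound, then $p_s+\tau\omega_s\nu\ge0$ for small $\tau>0$. The resulting equivalent mixture has different weights. ∎

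### Proof of Proposition 4.3

Let the target take values in $\{0,1\}\times\{1,\dots,S\}$. Source $s$ is a pair $(e_s,v_s)$, and all these variables are independent and uniform on the following sets:

- $e_s\in(\frac14,\frac12)$ for $s<S$, and $e_S\in(\frac34,1)$;
- $v_s$ lies in a small open ball in the interior of the probability simplex of $\mathbb R^S$, close to vertex $s$.

Put $p_s=\operatorname{Ber}(e_s)\otimes v_s$. This expert is polynomial in its source and its values span $\mathbb R^{2S}$. By Appendix A it is $(2S-1)$-diffuse.

The uniform probability vector can be written as $\bar v=\sum_s\gamma_s(x)v_s$ with all $\gamma_s>0$. Put $q_s=\operatorname{Ber}(0)\otimes v_s$ for $s<S$, and $q_S=\operatorname{Ber}(e_S)\otimes\bar v$. Since

$$\operatorname{Ber}(e_s)=\Big(1-\frac{e_s}{e_S}\Big)\operatorname{Ber}(0)+\frac{e_s}{e_S}\operatorname{Ber}(e_S),$$

we obtain

$$\sum_{s\le S}\frac{e_S}{e_s}\gamma_s\,p_s=\sum_{s<S}\Big(\frac{e_S}{e_s}-1\Big)\gamma_s\,q_s+q_S.$$

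Dividing by the common total mass gives two equivalent mixtures with positive gates. Their ratio $w'_1/w_1=1-e_1/e_S$ depends on source $S$, which (3) forbids. ∎

### Proof of Theorem 4.4

(a) The stated tuples satisfy (2) and form a space of dimension $S-1$. By Lemma 4.1 there are no others.

(b) A relation forces $\operatorname{sign}\omega_1(x_1)=-\operatorname{sign}\omega_2(x_2)$ a.e., so both signs are a.e. constant. For a nonzero relation they are nonzero. Then $w_1/w_2=|\omega_2|/|\omega_1|$, which is (5) with $f_s=-\log|\omega_s|$.

(c) With $g_s=e^{f_s}\omega_s$, equation (2) becomes

$$\sum_sg_s(x_s)\exp\Big(\sum_{k\ne s}\langle\theta_{sk},x_k\rangle\Big)=0.$$

Fixing a typical $x_{-s}$ shows that $g_s$ is a.e. a finite linear combination of exponentials. Term $s$ is therefore a combination of functions $e^{\langle\zeta,x\rangle}$ with $\zeta_k=\theta_{sk}$ for all $k\ne s$.

Terms $s$ and $s'$ can share an exponent only if $\theta_{sk}=\theta_{s'k}$ for all $k\notin\{s,s'\}$. Distinct exponentials are linearly independent on every set of positive Lebesgue measure. Under the stated condition, every $g_s$ must therefore vanish.

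If the condition fails for $s,s'$, a nonzero relation is given by $g_s=e^{\langle\theta_{s's},x_s\rangle}$, $g_{s'}=-e^{\langle\theta_{ss'},x_{s'}\rangle}$, and $g_k=0$ otherwise. ∎

### Proof of Theorem 4.5

**Lemma B.2.** *On an open set $U$, let $h$ be a submersion into $\mathbb R^d$ and let $p$ satisfy (R2). Let $k_1,\dots,k_m$ be smooth maps of constant rank, with $\ker dk_i\not\subset\ker dh$ at every point. Suppose $c(x)\,p(\cdot\mid h(x))$ is a finite sum of terms $b(x)\,\Gamma(k_i(x))$, where $c$ and the $b$'s are smooth scalar functions and the $\Gamma$'s are smooth maps into $\mathbb R^{\mathcal T}$. Then $c\equiv0$.*

*Proof.* We prove the claim for a larger class of left-hand sides. Let $c(x,\xi)$ be a polynomial in $\xi$ with coefficients smooth in $x$, and define $[c](x)$ as follows.

- For type I, $\xi\in\mathbb R^d$ and $[c](x)=\sum_\alpha c_\alpha(x)(\partial^\alpha p)(\cdot\mid h(x))$.
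- For type II, $\xi\in\mathbb R$ and $[c](x)$ is the signed measure $c(x,y)\,p(dy\mid h(x))$. In the log-normal case, use $c(x,\log y)$.

If $[c]=0$ on an open set, then $c=0$ there. For type II this holds because the density is positive and $\mathcal T$ separates measures. For type I, restrict to a local section of $h$ through any given point and use (R2).

For a smooth vector field $V$, we have $V[c]=[Vc+L_Vc]$. For type I, $L_V=\langle dh\,V,\xi\rangle$. For type II,

$$L_V=(V\mu)\frac{\xi-\mu}{\sigma^2}+(V\sigma^2)\frac{(\xi-\mu)^2-\sigma^2}{2\sigma^4}.$$

In both cases, $L_V$ has positive degree in $\xi$ wherever $dh\,V\ne0$.

Suppose that $c\not\equiv0$ and that $[c]$ is a sum of the stated form. Shrink $U$ so that $c(x,\cdot)$ has its maximal degree at every point. Take a term $b\,\Gamma(k_m)$. If $b\equiv0$ on $U$, delete it. Otherwise, shrink $U$ so that $b$ never vanishes and there is a smooth field $V$ with $dk_mV=0$ and $dh\,V\ne0$ everywhere.

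Divide the identity by $b$ and apply $V$. The chosen term disappears, and every other term in $k_m$ remains a single term. By the chain rule, terms in $k_i$ with $i<m$ become finite sums of terms in $k_i$. The left side becomes

$$[\,V(c/b)+L_V\,c/b\,].$$

This polynomial is nonzero, since its second summand has larger degree than its first.

Repeating the step removes all terms in $k_m$, then all terms in $k_{m-1}$, and so on. After finitely many steps, $[\tilde c]=0$ on a nonempty open set with $\tilde c\not\equiv0$. This is a contradiction. ∎

**Parts (a) and (b).** Start with any nonempty open subset of $\Omega$. Shrink it to a set $U$ on which (R1) holds and every $h'_k$ has constant rank. The condition $\ker dh'_k\not\subset\ker dh_j$ is then open. Shrinking again, we may assume for each pair $(j,k)$ that it holds everywhere on $U$ or nowhere.

Fix $j$. By (R1), $\ker dh_k\not\subset\ker dh_j$ for $k\ne j$. If the same held for every $h_k'$, equality of the forecasts and Lemma B.2 would give $w_j\equiv0$. Hence $\ker dh'_k\subset\ker dh_j$ for some $k$.

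The first of these kernels has dimension at least $D-d$ and the second has dimension $D-d$, so they are equal. Different $j$ require different $k$, which proves (a).

If $J'=J$, the matching is a bijection. Two submersions into $\mathbb R^d$ with the same kernels differ locally by a diffeomorphism. Since the starting open set was arbitrary, (b) follows.

**Part (c).** On such a neighborhood, relabel and absorb the diffeomorphisms into the $q_j$, so that $h'_j=h_j$. Divide the equality of forecasts by $w_j'$ and apply any field $V$ with $dh_jV=0$. This removes $q_j$ and expresses

$$V(w_j/w'_j)\;p_j(\cdot\mid h_j)$$

as a finite sum of terms in the $h_k$ with $k\ne j$. Lemma B.2 gives $V(w_j/w'_j)=0$.

After shrinking, $w_j'=(\lambda_j\circ h_j)\,w_j$ with smooth $\lambda_j$. For every $\psi\in\mathcal T$, the functions $\int\psi\,d(\lambda_jq_j-p_j)$ form a local relation, so they vanish. Thus $\lambda_jq_j=p_j$, and taking masses gives $\lambda_j=1$.

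This proves (c) on a dense set. Any other point is a limit of points of that set which share one permutation. The weights and the test integrals are continuous, so the conclusion passes to the limit.

**Part (d).** Suppose there is a nontrivial local relation, say with $\omega_1(h_1(x_0))\ne0$. Near $x_0$,

$$\pi_1=\log\Big(-\sum_{j>1}e^{f_j+\pi_j}\,\frac{\omega_j\circ h_j}{\omega_1\circ h_1}\Big)-f_1.$$

The polynomial $\pi_1$ is determined by its derivatives of order at most $\ell$ at $x_0$. It is therefore a fixed smooth function of $x_0$, of $\pi_2,\dots,\pi_J$, and of the derivatives of order at most $\ell$ of each $\omega_j$ at $h_j(x_0)$. This function is defined on the open set where the denominator is nonzero and the logarithm has a positive argument.

Hence $(\pi_1,\dots,\pi_J)$ lies in a smooth image of an open set of dimension

$$D+J\tbinom{d+\ell}{d}+(J-1)\tbinom{D+\ell}{D}<J\tbinom{D+\ell}{D}.$$

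Such an image is Lebesgue-null. A union over the $J$ choices of distinguished index completes the proof. ∎

### Proof of Theorem 4.6

By Hadamard's inequality, $0\preceq G_Q\preceq I$. The matrix $G_Q(x)$ is continuous in the vectors $Q_s(x_s)$, because the determinant vanishes wherever the projector is discontinuous.

Let $H\subset\mathbb R^K$ be the subspace of vectors with coordinate sum zero. For a gate $v$ and a tuple $\delta$ with $\delta_s\in L^2([0,1]^d;H)$, write $\delta_v(x)=\sum_sv_s(x)\delta_s(x_s)$.

**Lemma B.3.** *There are $c,\rho>0$ with the following property. Suppose $Q\in\mathcal Q$ satisfies $\|Q-P\|_\infty\le\rho$, and $v,v'\ge\underline w/2$ are gates within $\rho$ of $w$ in $L^2$. Then, for all $\delta$,*

$$\mathbb E\langle G_Q\delta_v,\delta_{v'}\rangle\ge c\|\delta\|^2.$$

*Proof.* The left side equals

$$B(\delta)=\sum_s\int\langle M_s(u)\delta_s(u),\delta_s(u)\rangle\,du+\sum_{s\ne k}\iint\langle N_{sk}(u,u')\delta_s(u),\delta_k(u')\rangle\,du\,du'.$$

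Here $M_s$ and $N_{sk}$ are the integrals of $f_Xv_sv'_sG_Q$ and $f_Xv_sv'_kG_Q$ over the remaining coordinates.

*Diagonal terms.* Fix $u$ and a unit vector $e\in H$. The vectors $e$ and $P_s(u)$ are independent, since their coordinate sums are $0$ and $1$. By diffuseness, adding the other $P_k(x_k)$ one at a time preserves independence for a.e. $x_{-s}$. Hence

$$\int\langle G_P(u,x_{-s})e,e\rangle\,dx_{-s}>0.$$

This integral is continuous in $(u,e)$, so it has a positive minimum. By (L1), the lower bounds on $v,v'$ and uniform continuity of $G$, there is $c_1>0$ such that $\langle M_s(u)e,e\rangle\ge c_1|e|^2$ on $H$ for all sufficiently small $\rho$.

*Passing to a limit.* Suppose the lemma fails. Then there are $(Q^i,v^i,v'^i)\to(P,w,w)$ and $\delta^i$ with $\|\delta^i\|=1$ and $\limsup_i B_i(\delta^i)\le0$. Pass to a subsequence along which $\delta^i$ converges weakly to some $\delta$.

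The kernels $N^i_{sk}$ converge in $L^2$. Their integral operators therefore converge in norm to compact operators, so the cross terms converge to their limiting values at $\delta$.

The $M_s^i$ are uniformly bounded and converge in measure, so $M^i_s\delta_s$ converges in $L^2$. Expanding the diagonal terms with $\delta^i=\delta+(\delta^i-\delta)$ gives

$$0\ge\liminf_iB_i(\delta^i)\ge\mathbb E\langle G_P\delta_w,\delta_w\rangle+c_1\big(1-\|\delta\|^2\big).$$

Both summands are nonnegative. Thus $\|\delta\|=1$ and $G_P\delta_w=0$ a.e.

*Using rank zero.* By diffuseness, the $P_s(x_s)$ are a.e. independent. Hence $\sum_sw_s\delta_s=\sum_sa_s(x)P_s$ for measurable $a_s$. Lemma B.1 gives $a_s=\alpha_s(x_s)w_s$.

Each coordinate of $(\delta_s-\alpha_sP_s)_s$ is then a relation, so $\delta_s=\alpha_sP_s$ by (L3). Summing coordinates gives $\alpha_s=0$. This contradicts $\|\delta\|=1$. ∎

We now prove the theorem. Let $m(x)=\sum_sw_s(x)P_s(x_s)$, write $\|g\|_X^2=\mathbb E|g(X)|^2$, and define

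$$\Psi(Q,g)=\mathbb E\big[\langle g,m\rangle-\max_s\langle g,Q_s\rangle\big].$$

Constants $C$ may change from line to line.

**Step 1: concentration.** The Kolmogorov–Tikhomirov bound [18, Theorem 2.7.1] states that a $\beta$-Hölder ball on $[0,1]^d$ has supremum-norm entropy $O(\varepsilon^{-d/\beta})$. Since $\varepsilon_n^{-d/\beta}=n\varepsilon_n^2$,

$$\log\big(|\mathcal Q_n||\mathcal G_n|\big)\le Cn\varepsilon_n^2.$$

Let $F_{Q,g}$ be the bracket in (7). Every $g\in\mathcal G_n$ has $|g|\le1$, so $|F_{Q,g}|\le4|g|$. By (L4) and a union bound, with probability at least $1-2e^{-n\varepsilon_n^2}$,

$$|\mathbb E_nF_{Q,g}-\mathbb EF_{Q,g}|\le\|g\|_X^2+C\varepsilon_n^2\quad\text{for all }Q\in\mathcal Q_n,\ g\in\mathcal G_n.$$

Work on this event. Choose $P^\circ\in\mathcal Q_n$ within $\varepsilon_n$ of $P$. Since $m$ is a convex combination of the $P_s$, we have $\Psi(P^\circ,g)\le\varepsilon_n\|g\|_X$. Hence $\max_g\mathbb E_nF_{P^\circ,g}\le C\varepsilon_n^2$, and the definition of $\widehat Q$ yields

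$$\Psi(\widehat Q,g)-3\|g\|_X^2\le C\varepsilon_n^2\quad\text{for all }g\in\mathcal G_n.\tag{9}$$

**Step 2: excluding distant experts.** Suppose $Q\in\mathcal Q$ and $m(x)$ lies a.e. in the convex hull of the $Q_s(x_s)$. Choose measurable convex coefficients $w'(x)$, for example those of least norm. Lemma B.1 gives $w_s'=\lambda_s(x_s)w_s$, and rank zero gives $\lambda_sQ_s=P_s$. Summing coordinates and using continuity, we obtain $Q=P$.

For $Q\ne P$, let $\bar m(x)$ be the projection of $m(x)$ onto that convex hull, and put $g=(m-\bar m)/4$. Then $|g|\le1$ and $\|g\|_X>0$. The projection inequality gives $\langle g,m-Q_s\rangle\ge4|g|^2$ for every $s$. Therefore

$$\Psi(Q,g)-3\|g\|_X^2\ge\|g\|_X^2>0.$$

The left side is continuous in $Q$ in the supremum norm and in $g$ in $L^2$. The $g^j$ are $L^2$-dense among measurable maps into the unit ball. The set $\{Q\in\mathcal Q:\|Q-P\|_\infty\ge\rho\}$ is compact. Hence there are $n_0$ and $c_0>0$ such that, throughout this set,

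$$\max_{j\le n_0}\big(\Psi(Q,g^j)-3\|g^j\|_X^2\big)\ge c_0.\tag{10}$$

By (9), $\|\widehat Q-P\|_\infty<\rho$ for all large $n$.

**Step 3: the rate.** Continuous gates bounded below by $\underline w$ approximate $w$ in $L^2$. We can therefore fix one $v=v^j$ with $v\ge\underline w/2$ that is within $\rho$ of $w$.

Put $\delta=P-\widehat Q$. For $n\ge\max(j,l)$, the class $\mathcal G_n$ contains

$$g=\tfrac1l\,G_{\widehat Q}\sum_sv_sP_s^\circ=\tfrac1l\,G_{\widehat Q}(\delta_v+e),\qquad\text{where }|e(x)|\le\varepsilon_n.$$

This function is orthogonal to every $\widehat Q_s$, so $\Psi(\widehat Q,g)=\mathbb E\langle g,\delta_w\rangle$. Lemma B.3 and (L1) give

$$\Psi(\widehat Q,g)-3\|g\|_X^2\ge\frac1l\big(c\|\delta\|^2-C\varepsilon_n\|\delta\|\big)-\frac C{l^2}\big(\|\delta\|^2+\varepsilon_n^2\big).$$

Fix $l$ with $C/l\le c/2$. Then (9) implies $\|\delta\|^2\le C\varepsilon_n^2$.

The loss is bounded, and the exceptional event has probability $o(\varepsilon_n^2)$. This proves the bound in expectation for large $n$, and enlarging $C$ covers the remaining $n$.

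**Step 4: uniformity.** Let the true model be $(\widetilde P,\widetilde w)$ as in the statement. Step 1 is unchanged. The mean $\widetilde m$ is close to $m$ in $L^2$, so (10) holds with $c_0/2$. In Step 3, apply Lemma B.3 with $v'=\widetilde w$ and $\delta=\widetilde P-\widehat Q$. All constants are uniform over this neighborhood. ∎
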